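# Semismoothness of projections under one, two and three circular cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric projection onto a circular cone is strongly semismooth. We determine how much of this property is inherited, independently of the dimension, by the projection onto a nonempty set given by $m$ affine circular (equivalently, second-order) cone constraints, with no constraint qualification imposed. For $m=1$ strong semismoothness is known to persist. For $m=2$ we prove that the projection is semismooth of order $1/2$, $1/3$ or $1/5$, according as none, one or both of the constraints are at the vertex at the projected point. None of these orders can be improved. For $m=3$ no positive order is valid in all dimensions. For every $k\ge2$ we construct three ellipsoids in $\mathbb R^{2k+1}$, arbitrarily close to the same ball, such that the projection onto their intersection fails at some point to be semismooth of any order greater than $1/k$.

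**Keywords:** variational analysis; conic programming; circular cone; second-order cone; projection operator; order of semismoothness

**AMS Subject Classifications:** 90C31; 90C25; 49J52

## 1. Introduction

The *circular cone* with half-aperture $\theta\in(0,\pi/2)$ is the set

$$\mathcal L_\theta:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{N-1}\mid \|x_2\|\le x_1\tan\theta\},\qquad N\ge2. \tag{1.1}$$

It is the second-order cone when $\theta=45^\circ$, and it is linearly isomorphic to that cone for every $\theta$. Zhou, Chen and Mordukhovich [1, Theorem 3.3] proved that the metric projection onto $\mathcal L_\theta$ is *strongly semismooth*, extending the corresponding result for the second-order cone [2,3]. This property underlies the quadratic convergence of the semismooth Newton method. More generally, semismoothness of order $\rho\in(0,1]$ yields convergence of order $1+\rho$ under a nonsingularity assumption [4].

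A circular cone program with affine constraints has the feasible set

$$\Omega:=\{x\in\mathbb R^n\mid g_i(x)\in\mathcal L_{\theta_i},\ i=1,\dots,m\},\qquad g_i(x)=A_ix+b_i, \tag{1.2}$$

which we always assume to be nonempty. The cones may have different dimensions. The projection $\Pi_\Omega$ is the solution map of the simplest tilt-stable program over $\Omega$, namely minimizing $\frac12\|x\|^2-\langle z,x\rangle$. The stability theory in [1, Section 5] is written for one constraint, with the comment that products of cones can be treated in the same way. We ask how far [1, Theorem 3.3] extends from the cone to the set (1.2). For this question the number of constraints is decisive.

Several facts are known. Under constraint nondegeneracy, strong semismoothness passes from the cones to $\Pi_\Omega$ by the results of Meng, Sun and Zhao [5]. Without it, $\Pi_\Omega$ is still semialgebraic, and so it has at each point some positive order depending on the data [6]. The closest earlier work is that of Chen, Ma and Sun [7]. They recall that projections onto affine slices of a single second-order cone are strongly semismooth. For each $\rho>0$ they then construct a slice of a semidefinite cone whose projection is not $\rho$-order semismooth. Their sets are built from chains of small blocks, and the chains get longer as $\rho$ decreases. This leaves open whether a bound on the number of cones guarantees a positive order.

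Our first goal is to show that it does not, already for three smooth, strongly convex constraints satisfying the Slater condition. For all $m\ge3$ and $k\ge2$ we construct $m$ ellipsoids in dimension $(2k-1)(m-2)+2$ for which the order at some point is at most $k^{-(m-2)}$. The construction uses Kronecker's singular blocks for pencils of quadratic forms [8, Chapter XII].

Our second goal is to show that three is the least number of constraints for which this can happen, and to find the exact guarantee for two. Let $m=2$, and let $\nu$ be the number of indices $i$ with $g_i(\Pi_\Omega(\bar z))=0$. We prove that $\Pi_\Omega$ is semismooth of order $1/(2^\nu+1)$ at $\bar z$, and that this is sharp for each $\nu\in\{0,1,2\}$. The best orders valid for all sets (1.2) in all dimensions are therefore as follows.

| Number of constraints | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Affine circular cone constraints | $1$ (known) | $1/5$ | no positive order |
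| Ellipsoids only | $1$ (known) | $1/2$ | no positive order |

Section 2 contains the criteria for semismoothness that we use. Section 3 presents the intersections of ellipsoids. In Section 4 we express the linearization error of $\Pi_\Omega$ in coordinates on the boundaries of the cones. Section 5 uses this expression to obtain the sharp orders for two constraints.

Norms are Euclidean, $N_\Omega(x)$ is the normal cone of convex analysis, and 'co' denotes the convex hull. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$.

## 2. Tools of nonsmooth analysis

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and put $\Pi:=\Pi_\Omega$. Both $\Pi$ and $I-\Pi$ are nonexpansive. Moreover, $\Pi=\nabla\varphi$ for $\varphi(z):=\frac12\|z\|^2-\frac12\operatorname{dist}^2(z,\Omega)$, so $\nabla\Pi(z)$ is symmetric wherever it exists. The *B-subdifferential* $\partial_B\Pi(z)$ consists of all limits of such Jacobians along sequences converging to $z$.

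As in [1,4], the mapping $\Pi$ is *$\rho$-order semismooth* at $\bar z$ if it is directionally differentiable there and

$$Vd-\Pi'(\bar z;d)=O(\|d\|^{1+\rho})\quad\text{for all }V\in\operatorname{co}\partial_B\Pi(\bar z+d)\text{ as }d\to0. \tag{2.1}$$

Strong semismoothness is the case $\rho=1$. At points of differentiability we define the *residual*

$$R(z):=\Pi(z)-\Pi(\bar z)-\nabla\Pi(z)(z-\bar z). \tag{2.2}$$

The next lemma is a version of a standard criterion, cf. [4,9]. We prove it in the form needed below.

**Lemma 2.1** (semismoothness via the residual) *For $\rho>0$ the following are equivalent:*

(a) *$\Pi$ is $\rho$-order semismooth at $\bar z$.*

(b) *$\Pi(z)-\Pi(\bar z)-V(z-\bar z)=O(\|z-\bar z\|^{1+\rho})$ for all $V\in\operatorname{co}\partial_B\Pi(z)$ as $z\to\bar z$.*

(c) *$R(z)=O(\|z-\bar z\|^{1+\rho})$ as $z\to\bar z$ within some set of full measure.*

*Each of them implies that*

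$$\Pi(\bar z+d)-\Pi(\bar z)-\Pi'(\bar z;d)=O(\|d\|^{1+\rho}). \tag{2.3}$$

*Proof* Clearly (b) implies (c). The locally Lipschitzian function

$$\Psi(z):=2\varphi(z)-\langle\Pi(z)+\Pi(\bar z),z-\bar z\rangle$$

has gradient $R(z)$ wherever $\Pi$ is differentiable. Under (c), it has Lipschitz constant $O(r^{1+\rho})$ on the ball of radius $r$ about $\bar z$. Hence the estimate in (c) holds at all points of differentiability of $\Pi$. Taking limits and convex combinations gives (b).

Put $\psi(\tau):=\Pi(\bar z+\tau d)-\Pi(\bar z)$. The mean value theorem [10, Proposition 2.6.5] gives $\psi'(\tau)\in\operatorname{co}\partial_B\Pi(\bar z+\tau d)\,d$ for almost all $\tau\in(0,1)$. Under (a) we get $\psi'(\tau)-\Pi'(\bar z;d)=O(\tau^\rho\|d\|^{1+\rho})$. Under (b) we get $(\psi(\tau)/\tau)'=O(\tau^{\rho-1}\|d\|^{1+\rho})$, which also shows that $\Pi'(\bar z;d)$ exists. In both cases integration yields (2.3). Given (2.3), statements (a) and (b) are equivalent. $\square$

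**Lemma 2.2** (a geometric necessary condition) *Let $\Omega=\{x\mid\phi_j(x)\le0,\ j=1,\dots,m\}$ contain $0$, where the $\phi_j$ are convex and $\mathcal C^2$-smooth. Let $\mathcal M$ be the manifold of points at which all $\phi_j$ vanish and have linearly independent gradients, and let $T(p)$ be its tangent space at $p$. If $\Pi$ is $\rho$-order semismooth at $0$, then*

$$\operatorname{dist}(p,T(p))=O(\|p\|^{1+\rho})\quad\text{as }p\to0,\ p\in\mathcal M.$$

*Proof* The mapping $(x,\lambda)\mapsto x+\sum_j\lambda_j\nabla\phi_j(x)$ on $\mathcal M\times\mathbb R^m$ is a local diffeomorphism at $(p,0)$. Where all $\lambda_j>0$, the first component of its inverse is $\Pi$. Letting $\lambda\downarrow0$ shows that the orthogonal projector $V$ onto $T(p)$ belongs to $\partial_B\Pi(p)$. Since $\|\Pi(p)-\Pi(0)-Vp\|=\operatorname{dist}(p,T(p))$, Lemma 2.1(b) gives the claim. $\square$

We also use two classical facts. Two Lipschitzian mappings have equal Jacobians almost everywhere on the set where they coincide [11, Section 3.1]. The distance to a nonempty polyhedron is at most a constant multiple of the violation of its defining linear system (Hoffman's bound [12]).

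## 3. Projections onto intersections of ellipsoids

An ellipsoid $\{x\mid\|Bx+b\|\le1\}$ is described, for any $\theta$, by the single constraint $(\cot\theta,Bx+b)\in\mathcal L_\theta$. Thus an intersection of $m$ ellipsoids has the form (1.2).

Given a unit vector $e$, quadratic forms $q_0,\dots,q_l$ on $\mathbb R^n$ with $l\ge0$, and $\delta>0$, put $\phi(x):=\|x\|^2-2\langle e,x\rangle$ and

$$\Omega:=\{x\mid \phi(x)\le0,\ \ \phi(x)+\delta q_j(x)\le0\ \text{ for }j=0,\dots,l\}. \tag{3.1}$$

We take $\delta$ so small that all $l+2$ constraint functions are strongly convex and negative at $e$. They then define ellipsoids with a common interior point. These ellipsoids converge to the unit ball centred at $e$ as $\delta\downarrow0$.

**Lemma 3.1** (curves that limit the order) *Let $D\ge2$ be an integer, let $f\in\mathbb R^n$, and let $\pi(\varepsilon)$ be a polynomial curve with $\pi(0)\ne0$. Suppose that:*

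(a) *$\langle e,\pi(\varepsilon)\rangle=\varepsilon^D$ and $q_j(\pi(\varepsilon))=0$ for $j=0,\dots,l$;*

(b) *the span of the vectors $\nabla q_j(\pi(\varepsilon))$ contains a vector $c(\varepsilon)=e+\varepsilon^{D-1}f+O(\varepsilon^D)$;*

(c) *the vectors $e,\ f,\ \nabla q_1(\pi(0)),\dots,\nabla q_l(\pi(0))$ are linearly independent.*

*Then the projection onto* (3.1) *is not $\rho$-order semismooth at $0$ for any $\rho>1/D$.*

*Proof* For small $\varepsilon>0$ put $p:=2\varepsilon^D\pi(\varepsilon)/\|\pi(\varepsilon)\|^2$. By (a), all constraints are active at $p$, and $\|p\|\asymp\varepsilon^D$. The span $W$ of their gradients contains $p-e=\frac12\nabla\phi(p)$ and all $\nabla q_j(\pi(\varepsilon))$. Hence it contains

$$w:=p-e+c(\varepsilon)=\varepsilon^{D-1}f+O(\varepsilon^D).$$

The vectors $e-p$, $\varepsilon^{1-D}w$ and $\nabla q_j(\pi(\varepsilon))$, $j=1,\dots,l$, belong to $W$ and converge to those listed in (c). Therefore $\dim W=l+2$, so $p\in\mathcal M$ and $T(p)=W^\perp$.

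Euler's identity and (a) give $\langle c(\varepsilon),p\rangle=0$. Thus $\langle w,p\rangle=\|p\|^2-\langle e,p\rangle=\frac12\|p\|^2$, and

$$\operatorname{dist}(p,T(p))\ge\frac{\langle w,p\rangle}{\|w\|}\asymp\varepsilon^{D+1}\asymp\|p\|^{1+1/D}. \tag{3.2}$$

The conclusion follows from Lemma 2.2. $\square$

**Example 3.2** (two ellipsoids) In $\mathbb R^3$ take $l=0$, $e=(1,0,0)$, $q_0(x)=x_1x_3-x_2^2$ and $\pi(\varepsilon)=(\varepsilon^2,\varepsilon,1)$. Since $\nabla q_0(\pi(\varepsilon))=(1,-2\varepsilon,\varepsilon^2)$, Lemma 3.1 applies with $D=2$. The order at $0$ is therefore at most $1/2$.

With one more form, the coefficients of the combination in (b) can vary with $\varepsilon$. This allows $D$ to be arbitrarily large.

**Theorem 3.3** (arbitrarily small orders for three or more ellipsoids) *Let $m\ge3$ and $k\ge2$ be integers, and let $n=(2k-1)(m-2)+2$. There are $m$ ellipsoids in $\mathbb R^n$, having a common interior point and arbitrarily close to the same unit ball, such that the projection onto their intersection is not $\rho$-order semismooth at $0$ for any*

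$$\rho>k^{-(m-2)}.$$

*In particular, three ellipsoids in $\mathbb R^{2k+1}$ rule out every order greater than $1/k$.*

*Proof* Put $l:=m-2$, $D:=k^l$ and $\kappa_j:=k^{j-1}$. The set

$$E:=\{i\kappa_j\mid 0\le i\le k,\ 1\le j\le l\}$$

has $(k-1)l+2$ elements, among them $0$, $1$ and $D$. Label the coordinates of $x\in\mathbb R^n$ as $u_a$ for $a\in E$ and $v_{ij}$ for $1\le i\le k$, $1\le j\le l$. Let $e_a$ be the unit vector of the coordinate $u_a$. In (3.1) take $e:=e_D$ and

$$q_0(x):=\sum_{j=1}^l\sum_{i=1}^k v_{ij}\,u_{i\kappa_j},\qquad q_j(x):=\sum_{i=1}^k v_{ij}\,u_{(i-1)\kappa_j},\quad j=1,\dots,l. \tag{3.3}$$

For $m=3$ these are the two forms $\sum_i v_iu_i$ and $\sum_i v_iu_{i-1}$. Define $\pi(\varepsilon)$ by

$$u_a=\varepsilon^a,\qquad v_{ij}=\gamma_{ij}\,\varepsilon^{D-i\kappa_j},\qquad \gamma_{ij}:=\begin{cases}(1-k)k^{l-j}&\text{if }i=1,\\ k^{l-j}&\text{if }i\ge2.\end{cases}$$

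We verify the assumptions of Lemma 3.1. We have $u_0=1$ and $u_D=\varepsilon^D$. Since $\sum_i\gamma_{ij}=0$ for each $j$,

$$q_0(\pi(\varepsilon))=\varepsilon^D\sum_{i,j}\gamma_{ij}=0,\qquad q_j(\pi(\varepsilon))=\varepsilon^{D-\kappa_j}\sum_i\gamma_{ij}=0.$$

This proves (a).

For (b), let $c(\varepsilon)$ be the gradient at $\pi(\varepsilon)$ of the form

$$q_0-\sum_{j=1}^l\varepsilon^{\kappa_j}q_j=\sum_{i,j}v_{ij}\big(u_{i\kappa_j}-\varepsilon^{\kappa_j}u_{(i-1)\kappa_j}\big).$$

All the brackets vanish at $\pi(\varepsilon)$, so the $v$-components of $c(\varepsilon)$ are zero. Write $\hat e_a:=\varepsilon^{D-a}e_a$. Telescoping first in $i$ and then in $j$ gives

$$\begin{aligned}c(\varepsilon)&=\sum_{i,j}\gamma_{ij}\big(\hat e_{i\kappa_j}-\hat e_{(i-1)\kappa_j}\big)=\sum_{j=1}^l\Big[k^{l-j}(\hat e_{\kappa_{j+1}}-\hat e_0)-k^{l-j+1}(\hat e_{\kappa_j}-\hat e_0)\Big]\\&=e_D-D\varepsilon^{D-1}e_1+(D-1)\varepsilon^De_0.\end{aligned}$$

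Thus (b) holds with $f=-De_1$.

Finally, for $j\ge1$ the $v$-part of $\nabla q_j(\pi(0))$ is the unit vector of the coordinate $v_{1j}$. The vectors $e_D$ and $e_1$ are distinct coordinate vectors with zero $v$-part. This proves (c). $\square$

**Remark 3.4** (effect on the Newton step) For these sets the strongly monotone equation $z+\Pi(z)=0$ has the solution $0$. The Newton step from $z$ with $V\in\partial_B\Pi(z)$ leads to $z^+=-(I+V)^{-1}(\Pi(z)-Vz)$. Take $z=p$ as in (3.2) and $V$ as in Lemma 2.2. Then $\|z^+\|\gtrsim\|z\|^{1+1/D}$, so the usual one-step estimate $\|z^+\|=O(\|z\|^{1+\rho})$ fails for every $\rho>1/D$.

**Remark 3.5** (dependence on the dimension) Additional variables do not affect Lemma 3.1. Hence, for fixed $m\ge3$, the worst order in $\mathbb R^n$ is $O(n^{-(m-2)})$. We do not prove a matching bound in the opposite direction.

## 4. The residual of the projection operator via boundary coordinates

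From now on $\Omega$ is given by (1.2) with $m\in\{1,2\}$, and $\Omega_i:=g_i^{-1}(\mathcal L_{\theta_i})$. Fix $\bar z$ and translate so that $\Pi(\bar z)=0$. The mapping $\Pi$ factors through the orthogonal projection onto any affine subspace containing $\Omega$, and so does its residual. We may therefore assume that $\operatorname{int}\Omega\ne\emptyset$. Then $N_\Omega=\sum_iN_{\Omega_i}$ by [13, Corollary 23.8.1].

Call the $i$th constraint *flat* if $\Omega_i$ is a half-space or the whole space. If the range of $g_i$ misses $\operatorname{int}\mathcal L_{\theta_i}$, then the convex set $g_i(\Omega_i)$ lies in a boundary ray. The range of $g_i$ then lies in the line spanned by this ray, and the constraint is flat. Consequently, by [13, Theorems 6.7 and 23.9], every nonflat constraint satisfies

$$\operatorname{int}\Omega_i=g_i^{-1}(\operatorname{int}\mathcal L_{\theta_i}),\qquad N_{\Omega_i}(x)=A_i^TN_{\mathcal L_{\theta_i}}(g_i(x)). \tag{4.1}$$

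Put $H_i:=\operatorname{bd}\Omega_i$ for a flat constraint and $H_i:=g_i^{-1}(0)$ otherwise. In both cases $H_i$ is an affine subset of $\Omega_i$, possibly empty. The *auxiliary sets* are the nonempty sets among

$$\mathbb R^n,\ H_1\quad\text{if }m=1;\qquad\qquad \Omega_1,\ \Omega_2,\ H_1\cap\Omega_2,\ \Omega_1\cap H_2\quad\text{if }m=2.$$

A point $z$ is *essential* if $\Pi(z)$ differs from the projection of $z$ onto each auxiliary set. The essential points form an open set.

**Lemma 4.1** (structure at essential points) *Let $z$ be essential and let $x=\Pi(z)$. Then no constraint is flat, each $g_i(x)$ is a nonzero boundary point of its cone, and $z-x=\sum_iw_i$ with linearly independent vectors $w_i\in N_{\Omega_i}(x)$.*

*Proof* If $x\in H_i$, then $x$ lies in an auxiliary subset of $\Omega$ and is the projection of $z$ onto it. Hence $x\notin H_i$. Write $z-x=\sum_iw_i$ with $w_i\in N_{\Omega_i}(x)$. If $w_i=0$, then $x$ is the projection onto the auxiliary set obtained by deleting the $i$th constraint. Thus $w_i\ne0$ and $x\in(\operatorname{bd}\Omega_i)\setminus H_i$, which gives the first two claims.

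For $m=2$, the vectors $w_1,w_2$ cannot have opposite directions, because $\operatorname{int}\Omega\ne\emptyset$. They cannot have the same direction, because then $x=\Pi_{\Omega_1}(z)$. $\square$

Let $Z$ be a set of full measure on which $\Pi$ and all auxiliary projections are differentiable, and on which equal values of these mappings imply equal Jacobians. Put $h:=\|z-\bar z\|$. By Lemma 2.1, order $\rho$ follows if every sequence $z\to\bar z$ in $Z\setminus\{\bar z\}$ has a subsequence along which $\|R(z)\|\lesssim h^{1+\rho}$. We omit the sequence index and pass to subsequences freely. Constants may depend on the sequence.

If $\Pi$ agrees with a fixed auxiliary projection along the sequence, then they also agree at $\bar z$, and their residuals coincide along the sequence. The main task is therefore to treat a sequence of essential points, which we now fix.

We choose coordinates adapted to this sequence. If $g_i(0)=0$, replace the cone by its intersection with the range of $A_i$. Since the constraint is not flat, this range meets the interior of the cone and has dimension at least two. The intersection is therefore again linearly isomorphic to a second-order cone, and $A_i$ becomes surjective. After a linear change of variables in its own space, each cone takes the form

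$$\mathcal K:=\{(t,u,v)\mid \|u\|^2\le tv,\ t\ge0,\ v\ge0\}, \tag{4.2}$$

where $u$ is a vector, possibly of dimension zero. These changes do not alter $\Omega$ or $\Pi$. Write $g_i=(t_i,u_i,v_i)$, and use the same letters for the values at $x=\Pi(z)$.

The automorphisms of $\mathcal K$ act transitively on its boundary rays. Hence we may assume that $g_i(x)/\|g_i(x)\|\to(0,0,1)$ and that

$$g_i(0)=(0,0,\bar v_i),\qquad \bar v_i\in\{0,1\}.$$

Then $t_i=\langle a_i,x\rangle$ with $a_i:=A_i^T(1,0,0)$. By (4.1), every $\hat x\in\operatorname{int}\Omega$ satisfies $\langle a_i,\hat x\rangle>0$ for all $i$. For $m=2$, an automorphism $(t,u,v)\mapsto(c^2t,cu,v)$ therefore lets us assume that *either $a_1,a_2$ are linearly independent or $a_1=a_2$.*

Put $s_i:=u_i/v_i$ and $y:=x-z$. Then $s_i\to0$, and Lemma 4.1 gives multipliers $\lambda_i>0$ such that

$$X_i:=g_i(x)=v_i(\|s_i\|^2,s_i,1),\qquad Y_i:=\lambda_i(1,-2s_i,\|s_i\|^2),\qquad y=\sum_iA_i^TY_i. \tag{4.3}$$

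In particular, $t_i=v_i\|s_i\|^2=\|s_i\|\,\|u_i\|$. The vectors $n_i:=A_i^TY_i/\lambda_i=a_i+O(\|s_i\|)$ are linearly independent. Pairing $y$ with $\hat x$ shows that the multipliers are bounded, so we may assume that $\lambda_i\to\bar\lambda_i$. Set

$$\Delta_i:=\lambda_i-\bar\lambda_i,\qquad \bar Y_i:=(\bar\lambda_i,0,0),\qquad \bar y:=-\bar z=\sum_i\bar\lambda_ia_i.$$

Representation (4.3) holds in a neighbourhood of each point $z$ of the sequence, with $s_i$ and $\lambda_i$ given by smooth functions of $(x,y)$. Choose a unit vector $d$ with $\langle R(z),d\rangle=\|R(z)\|$, and let a dot denote differentiation at $z$ in the direction $d$. Nonexpansiveness gives $\|x\|,\|y-\bar y\|\le h$ and $\|\dot x\|,\|\dot y\|\le1$. Therefore

$$\sum_iA_i^T(Y_i-\bar Y_i)=O(h),\qquad \sum_iA_i^T\dot Y_i=O(1), \tag{4.4}$$

where the summands satisfy

$$A_i^T(Y_i-\bar Y_i)=\Delta_ia_i+O(\lambda_i\|s_i\|),\qquad A_i^T\dot Y_i=\dot\lambda_in_i+O(\lambda_i\|\dot s_i\|). \tag{4.5}$$

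**Lemma 4.2** (residual and curvature identities) *We have*

$$\|R(z)\|=\sum_iR_i,\qquad R_i:=\bar v_i\,(\lambda_i\|s_i\|^2)^{\displaystyle\cdot}-\bar\lambda_i\dot t_i, \tag{4.6}$$

$$\sigma:=-\langle\dot x,\dot y\rangle=2\sum_i\lambda_iv_i\|\dot s_i\|^2\le1. \tag{4.7}$$

*Proof* Differentiating (4.3) gives

$$\langle\dot X_i,Y_i\rangle=\langle X_i,\dot Y_i\rangle=0,\qquad \langle\dot X_i,\dot Y_i\rangle=-2\lambda_iv_i\|\dot s_i\|^2.$$

The last equality proves (4.7). The Jacobian of $\Pi$ is symmetric, $d=\dot x-\dot y$, and $z-\bar z=x-(y-\bar y)$. Hence

$$\begin{aligned}\|R(z)\|&=\langle x,d\rangle-\langle z-\bar z,\dot x\rangle=\langle y-\bar y,\dot x\rangle-\langle x,\dot y\rangle\\&=\sum_i\big[\langle Y_i-\bar Y_i,\dot X_i\rangle-\langle X_i-g_i(0),\dot Y_i\rangle\big],\end{aligned}$$

which reduces to (4.6). $\square$

**Lemma 4.3** (estimates for a single term) *For each $i$ we have*

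$$v_i\|s_i\|\,\|\dot s_i\|\le\sqrt{\sigma t_i/\lambda_i},\qquad |\dot t_i|\lesssim\|s_i\|^2+\sqrt{\sigma t_i/\lambda_i}. \tag{4.8}$$

*Furthermore:*

(a) *If $\bar v_i=1$, then $s_i=O(h)$, $\dot s_i=O(1)$, $|\dot t_i|\lesssim\sqrt{t_i}\lesssim h$, and*

$$R_i=\dot\lambda_it_i/v_i+\Delta_i\dot t_i+O(h^2).$$

(b) *If $\bar v_i=0$, then $A_i^T$ is injective, $v_i=O(h)$ and $R_i=-\bar\lambda_i\dot t_i$. If in addition $\bar\lambda_is_i=O(h)$, then $R_i=O(h^{3/2})$.*

*Proof* Estimates (4.8) follow from (4.7), the bound $\dot v_i=O(1)$, and

$$\dot t_i=\dot v_i\|s_i\|^2+2v_i\langle s_i,\dot s_i\rangle. \tag{4.9}$$

In (a), $s_i=u_i/v_i$ is a smooth function of $x$ near $0$ that vanishes at $0$. This gives the stated bounds. The formula for $R_i$ follows from $(\|s_i\|^2)^{\displaystyle\cdot}=(t_i/v_i)^{\displaystyle\cdot}=\dot t_i+O(h^2)$.

In (b), only the last claim needs proof, and only when $\bar\lambda_i>0$. Then $s_i=O(h)$ and $t_i=O(h^3)$, so (4.8) applies. $\square$

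These formulas give a short proof of the known result for one constraint (see [7]). We include it because it is needed for the auxiliary sets when $m=2$.

**Proposition 4.4** (one constraint) *If $m=1$, then $\Pi$ is strongly semismooth on $\mathbb R^n$.*

*Proof* The auxiliary projections are affine and have zero residual, so it suffices to consider essential points. If $\bar v_1=1$, then (4.4) and (4.5) give $\Delta_1=O(h)$ and $\dot\lambda_1=O(1)$. Hence $R_1=O(h^2)$ by Lemma 4.3(a).

If $\bar v_1=0$, then (4.4) gives $Y_1-\bar Y_1=O(h)$ and $\dot Y_1=O(1)$. When $\bar\lambda_1=0$ we have $R_1=0$. When $\bar\lambda_1>0$ we get $s_1=O(h)$ and $\dot s_1=O(1)$, so $R_1=O(h^2)$ by (4.9). $\square$

## 5. Sharp orders of semismoothness for two constraints

Let $m=2$, and keep the setting of Section 4. By Lemma 4.3(b), the term of a constraint at the vertex can exceed $h^{3/2}$ in order only if $\bar\lambda_i>0$ and $\|s_i\|$ is much larger than $h$. We first show that this forces a linear relation between the two constraints.

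**Lemma 5.1** (forced tangency) *Suppose that $\bar v_1=0$, $\bar\lambda_1>0$ and $h=o(\|s_1\|)$. Then $a_2=A_1^T(\alpha,2\beta,0)$ for some number $\alpha$ and some vector $\beta\ne0$, and*

$$|\Delta_2|\asymp|\langle\beta,s_1\rangle|\asymp\|s_1\|,\qquad t_2\asymp v_1\|s_1\|, \tag{5.1}$$

$$|\dot t_1|\lesssim\|s_1\|\,|\dot t_2|+t_2\|\dot s_1\|\lesssim\|s_1\|\,|\dot t_2|+\sqrt{t_1}. \tag{5.2}$$

*If also $\bar v_2=0$, then*

$$0<t_1+\bar\lambda_2t_2\lesssim h\|u_2\|. \tag{5.3}$$

*Proof* We begin with (5.3). If $\bar v_2=0$, then $\Omega$ is a cone, $\langle y,x\rangle=0$, and $\langle y,\cdot\rangle\ge0$ on $\Omega$. Let $x'$ be the point nearest to $x$ in the polyhedral cone

$$\{t_i=0,\ u_i=0,\ v_i\ge0\ \text{ for }i=1,2\}\subset\Omega\cap\bar y^\perp.$$

Hoffman's bound and $t_i\le\|u_i\|$ give

$$\bar\lambda_1t_1+\bar\lambda_2t_2=\langle\bar y,x\rangle\le\langle\bar y-y,x-x'\rangle\lesssim h(\|u_1\|+\|u_2\|).$$

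Since $t_1>0$ and $h\|u_1\|=o(t_1)$, this proves (5.3).

It follows that $s_2=O(h)$ in each of three situations. If $\bar v_2=1$, this is Lemma 4.3(a). If $\bar v_2=0$ and either $\bar\lambda_2>0$ or $a_1=a_2$, then (5.3) gives $\|s_2\|\,\|u_2\|=t_2\lesssim h\|u_2\|$ with $u_2\ne0$. Outside these situations, $\lambda_2=\Delta_2$. Thus in every case $\lambda_2\|s_2\|=O(h)+o(|\Delta_2|)$.

By (4.4) and (4.5),

$$A_1^T(Y_1-\bar Y_1)+\Delta_2a_2=O(h+\lambda_2\|s_2\|). \tag{5.4}$$

Hence $\|s_1\|\lesssim\|Y_1-\bar Y_1\|\lesssim h+|\Delta_2|$, and so $h=o(|\Delta_2|)$. Dividing (5.4) by $\Delta_2$ shows that $(\bar Y_1-Y_1)/\Delta_2$ converges to a vector which $A_1^T$ maps to $a_2$. Its last component is zero, because $\|s_1\|^2=o(|\Delta_2|)$. Write this vector as $(\alpha,2\beta,0)$. Then $\lambda_1s_1/\Delta_2\to\beta$.

If $\beta=0$, then $a_2=a_1$, and hence $s_2=O(h)$. Relation (5.4) then yields $Y_1-\bar Y_1+(\Delta_2,0,0)=O(h)$. This gives $s_1=O(h)$, a contradiction. Thus $\beta\ne0$, and the first part of (5.1) follows.

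The linear identity $t_2=\alpha t_1+2\langle\beta,u_1\rangle$ now gives

$$t_2=v_1\chi(s_1),\qquad t_1=t_2\frac{\|s_1\|^2}{\chi(s_1)},\qquad\text{where }\chi(s):=\alpha\|s\|^2+2\langle\beta,s\rangle.$$

Since $|\chi(s_1)|\asymp\|s_1\|$, this completes (5.1). The function $\|s\|^2/\chi(s)$ has size $O(\|s_1\|)$ and gradient $O(1)$ at $s_1$. Differentiating the formula for $t_1$ therefore gives the first bound in (5.2). The second follows from (5.1) and (4.8). $\square$

**Theorem 5.2** (semismoothness under two constraints) *Let $\Omega\ne\emptyset$ be given by* (1.2) *with $m=2$, and let $\bar z\in\mathbb R^n$. Denote by $\nu\in\{0,1,2\}$ the number of indices $i$ with $g_i(\Pi_\Omega(\bar z))=0$. Then $\Pi_\Omega$ is semismooth of order $1/(2^\nu+1)$ at $\bar z$. In particular, it is $\frac15$-order semismooth on all of $\mathbb R^n$.*

*Proof* Each auxiliary set is described by one constraint within an affine subspace, so its residual is $O(h^2)$ by Proposition 4.4. It remains to prove that, along a sequence of essential points, $\|R(z)\|$ is $O(h^{3/2})$, $O(h^{4/3})$ or $O(h^{6/5})$ for $\nu=0$, $1$ or $2$, respectively.

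**Case 1: $\nu=0$.** Here $\bar v_1=\bar v_2=1$, and (4.4) and (4.5) give

$$\Delta_1a_1+\Delta_2a_2=O(h),\qquad \dot\lambda_1n_1+\dot\lambda_2n_2=O(1). \tag{5.5}$$

If $a_1,a_2$ are independent, then $\Delta_i=O(h)$ and $\dot\lambda_i=O(1)$. Hence $\|R(z)\|\lesssim h^2$ by Lemma 4.3(a).

Otherwise $a_1=a_2=:a$ and $t_1=t_2=:t$. Put $\mu_i:=\dot\lambda_i/v_i$ and $\mu:=\mu_1+\mu_2$. Since $\Delta_1+\Delta_2=O(h)$, Lemma 4.3(a) gives

$$\|R(z)\|=\mu t+O(h^2).$$

As $t\lesssim h^2$, we may assume that $|\mu|\to\infty$.

The two polynomials $tv_i-\|u_i\|^2$ vanish at the origin and have the same linear part. Their difference is therefore a quadratic form, with a fixed symmetric matrix $Q$. At the current point $x$ both polynomials vanish, and their gradients are $v_in_i$. Thus $\langle x,Qx\rangle=0$, and (5.5) reads $\mu v_2n_2+2\mu_1Qx=O(1)$. With $\kappa:=-2\mu_1/(\mu v_2)$ we obtain

$$r:=a-\kappa Qx=O\big(|\mu|^{-1}+\sqrt t\,\big)\to0.$$

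Consequently $a$ lies in the range of $Q$, and $|\kappa|h\gtrsim1$. For the Moore–Penrose inverse $Q^+$ we have

$$\langle a,Q^+r\rangle=\langle a,Q^+a\rangle-\kappa t,\qquad \langle r,Q^+r\rangle=\langle a,Q^+a\rangle-2\kappa t.$$

Both left-hand sides tend to zero, so the constant $\langle a,Q^+a\rangle$ is zero. Hence $|\kappa|t\lesssim\|r\|^2$, which gives $t\lesssim h(\mu^{-2}+t)$. It follows that $\mu^2t\lesssim h$, and so $|\mu|t\lesssim\sqrt{ht}\lesssim h^{3/2}$.

**Case 2: $\nu=1$.** Let $\bar v_1=0$ and $\bar v_2=1$. By Lemma 4.3,

$$\|R(z)\|=-\bar\lambda_1\dot t_1+\dot\lambda_2t_2/v_2+\Delta_2\dot t_2+O(h^2),\qquad |\dot t_2|\lesssim\sqrt{t_2}\lesssim h. \tag{5.6}$$

Put $\eta:=1+|\dot\lambda_2|\,\|s_2\|$. Relations (4.4) become

$$A_1^T(Y_1-\bar Y_1)+\Delta_2a_2=O(h),\qquad A_1^T\dot Y_1+\dot\lambda_2a_2=O(\eta). \tag{5.7}$$

In particular, $\|\dot Y_1\|\lesssim1+|\dot\lambda_2|$. The last component of $Y_1-\bar Y_1$ is $o(\|Y_1-\bar Y_1\|)$. The last component of $\dot Y_1$ is $o(\|\dot Y_1\|)$, because

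$$(\lambda_1\|s_1\|^2)^{\displaystyle\cdot}=2\langle s_1,(\lambda_1s_1)^{\displaystyle\cdot}\rangle-\dot\lambda_1\|s_1\|^2. \tag{5.8}$$

Suppose first that $a_2$ is not of the form $A_1^T(\alpha,2\beta,0)$. Then the linear mapping $(\alpha,\beta,\tau)\mapsto A_1^T(\alpha,2\beta,0)+\tau a_2$ is injective. Hence (5.7) gives $\|Y_1-\bar Y_1\|+|\Delta_2|\lesssim h$ and $\dot\lambda_2=O(1)$. By (5.6) and Lemma 4.3(b), $\|R(z)\|\lesssim h^{3/2}$.

Now let $a_2=A_1^T(\alpha,2\beta,0)$. Since $A_1^T$ is injective, (5.7) splits into

$$\Delta_1+\alpha\Delta_2=O(h),\qquad \lambda_1s_1=\Delta_2\beta+O(h),\qquad \lambda_1\|s_1\|^2=O(h), \tag{5.9}$$

$$\dot\lambda_1+\alpha\dot\lambda_2=O(\eta),\qquad \dot\lambda_1s_1+\lambda_1\dot s_1=\dot\lambda_2\beta+O(\eta),\qquad (\lambda_1\|s_1\|^2)^{\displaystyle\cdot}=O(\eta). \tag{5.10}$$

*Subcase $\beta=0$.* Here $\alpha=1$, $t_1=t_2=:t$ and $\lambda_1\|s_1\|\lesssim h$. Hence

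$$\lambda_1|\dot t|\lesssim\lambda_1\sqrt t=\lambda_1\|s_1\|\sqrt{v_1}\lesssim h^{3/2}.$$

Since $\Delta_2-\bar\lambda_1=-\lambda_1+O(h)$, formula (5.6) gives $\|R(z)\|\lesssim h^{3/2}+|\dot\lambda_2|t$.

Take the inner product of the middle relation in (5.10) with $u_1=v_1s_1$, and use the first relation to replace $\dot\lambda_1$. This gives

$$|\dot\lambda_2|t\lesssim P+\eta\|u_1\|,\qquad P:=\lambda_1v_1|\langle s_1,\dot s_1\rangle|.$$

We have $\|u_1\|=\sqrt{tv_1}\lesssim h^{3/2}$ and $\|s_2\|\,\|u_1\|\lesssim t\sqrt{v_1}$. The part of $\eta\|u_1\|$ containing $\dot\lambda_2$ can thus be absorbed on the left, and $|\dot\lambda_2|t\lesssim P+h^{3/2}$. By (4.8) and (4.9), respectively,

$$P\le\sqrt{\lambda_1t}\lesssim h\sqrt{\lambda_1},\qquad P\lesssim\lambda_1|\dot t|+\lambda_1\|s_1\|^2\lesssim h^{3/2}+h^2/\lambda_1.$$

Use the first bound if $\lambda_1\le h^{2/3}$ and the second otherwise. In both cases $P\lesssim h^{4/3}$, as required.

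*Subcase $\beta\ne0$.* By (5.9), $|\Delta_2|\lesssim h+\lambda_1\|s_1\|\lesssim\sqrt h$, so $\Delta_2\dot t_2=O(h^{3/2})$. The middle relation in (5.10), together with (4.7), gives

$$|\dot\lambda_2|\lesssim1+\lambda_1\|\dot s_1\|\lesssim1+\sqrt{\lambda_1/v_1}.$$

Since $t_2\lesssim h^2$ and $t_2=\alpha t_1+2\langle\beta,u_1\rangle\lesssim v_1\|s_1\|$, we obtain

$$|\dot\lambda_2|t_2\lesssim h^2+h\sqrt{\lambda_1\|s_1\|}. \tag{5.11}$$

If $\lambda_1s_1=O(h)$, then (5.6), (5.11) and Lemma 4.3(b) yield $\|R(z)\|\lesssim h^{3/2}$.

We may thus assume that $h=o(\lambda_1\|s_1\|)$. Then (5.9) gives $\Delta_1=o(\lambda_1)$, so $\bar\lambda_1>0$ and Lemma 5.1 applies. Substituting the last two relations of (5.10) into (5.8) and using (5.1), we get

$$|\dot\lambda_2|\,\|s_1\|\lesssim1+|\dot\lambda_2|\big(\|s_2\|+\|s_1\|^2\big).$$

Since $\|s_2\|\lesssim h=o(\|s_1\|)$, it follows that $|\dot\lambda_2|\,\|s_1\|\lesssim1$. Combining this with (5.11) gives

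$$|\dot\lambda_2|t_2\lesssim\min\big\{h^2/\|s_1\|,\ h\sqrt{\|s_1\|}\big\}\le h^{4/3}.$$

Finally, $\|s_1\|\lesssim\sqrt h$ by (5.9), and $\|\dot s_1\|\lesssim1+|\dot\lambda_2|$ by (5.10). The first bound in (5.2) then gives $|\dot t_1|\lesssim h^{4/3}$. Every term in (5.6) is therefore $O(h^{4/3})$.

**Case 3: $\nu=2$.** Now $\|R(z)\|=-\bar\lambda_1\dot t_1-\bar\lambda_2\dot t_2$. By Lemma 4.3(b) and symmetry, we may assume that $\bar\lambda_1>0$ and $h=o(s)$, where $s:=\|s_1\|$. Lemma 5.1 applies.

If $\bar\lambda_2>0$, then (5.3) gives $s_2=O(h)$ and $t_1\lesssim hv_2\|s_2\|\lesssim h^3$. Hence $\dot t_2=O(h^{3/2})$ by Lemma 4.3(b), and $\dot t_1=O(h^{3/2})$ by (5.2).

Let $\bar\lambda_2=0$. We must show that $|\dot t_1|\lesssim h^{6/5}$. From (5.1), (5.3) and $v_2\lesssim h$ we get, in turn,

$$\lambda_2\asymp s,\qquad t_1\asymp st_2,\qquad \|s_2\|\lesssim h/s,\qquad t_1\lesssim h^3/s. \tag{5.12}$$

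If $s\le h^{7/10}$, then (4.8) gives $|\dot t_1|\lesssim s^2+s\sqrt h\lesssim h^{6/5}$. If $s\ge h^{3/5}$, then (5.2), (4.8) and (5.12) give

$$|\dot t_1|\lesssim s\|s_2\|^2+s\sqrt{t_2/\lambda_2}+\sqrt{t_1}\lesssim h^2/s+\sqrt{h^3/s}\lesssim h^{6/5}.$$

In the remaining range $h^{7/10}\le s\le h^{3/5}$ we need a better estimate than $\sigma\le1$. In this range (5.12) gives

$$s+\|s_2\|\lesssim h^{3/10},\qquad s^2+s\|s_2\|^2\lesssim h^{6/5},\qquad t_1\lesssim h^{23/10}. \tag{5.13}$$

Put $\omega:=\sqrt{\sigma/t_1}$. Since $\lambda_it_i\asymp t_1$ for $i=1,2$, identity (4.7) yields $\|\dot s_i\|\lesssim\omega\|s_i\|$. The vectors $a_1,a_2$ are independent because $\beta\ne0$. Hence (4.4) and (4.5) give $|\dot\lambda_i|\lesssim1+s\omega$ for $i=1,2$.

Let $\xi$ be the orthogonal projection of $\dot x$ onto the subspace $\{t_i=0,\ u_i=0\text{ for }i=1,2\}$. Then

$$\|\dot x-\xi\|\lesssim\sum_i\big(|\dot t_i|+\|\dot u_i\|\big)\lesssim\sum_i\big(\|s_i\|+v_i\|\dot s_i\|\big)\lesssim h^{3/10}(1+h\omega).$$

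Only the last component of $A_i\xi$ can be nonzero, and it is bounded. Therefore, by (5.13),

$$\begin{aligned}|\langle\xi,\dot y\rangle|&\lesssim\sum_i\big|(\lambda_i\|s_i\|^2)^{\displaystyle\cdot}\big|\lesssim(s^2+\|s_2\|^2)(1+s\omega)+(s^2+s\|s_2\|^2)\,\omega\\&\lesssim h^{3/5}+h^{6/5}\omega.\end{aligned}$$

These two estimates give $\sigma=-\langle\dot x,\dot y\rangle\lesssim h^{3/10}+h^{6/5}\omega$. Multiply by $t_1$ and put $S:=\sqrt{\sigma t_1}=\omega t_1$. We obtain

$$S^2\lesssim h^{13/5}+h^{6/5}S,$$

so $S\lesssim h^{6/5}$. By (4.8), $|\dot t_1|\lesssim s^2+S\lesssim h^{6/5}$. This settles the last case. $\square$

We now show that the three exponents are exact. The examples for $\nu=1,2$ link two cones by the familiar device for representing fourth powers with second-order cones [14]. Longer chains of this type are used in [7].

**Theorem 5.3** (sharpness of the three orders) *For each $\nu\in\{0,1,2\}$ and any apertures $\theta_1,\theta_2$, there are a set* (1.2) *in $\mathbb R^{3+\nu}$ with $m=2$ satisfying the Slater condition and a point $\bar z$ with the following properties. Exactly $\nu$ of the mappings $g_i$ vanish at $\Pi(\bar z)$, and $\Pi$ is not $\rho$-order semismooth at $\bar z$ for any $\rho>1/(2^\nu+1)$.*

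*Proof* For $\nu=0$ use Example 3.2. In the other cases we use the three-dimensional cone (4.2), which is linearly isomorphic to the three-dimensional cone $\mathcal L_\theta$ for every $\theta$. Note that (4.3), with $v_i,\lambda_i\ge0$, implies $\Pi(x-y)=x$.

For $\nu=2$ consider

$$\Omega:=\{x\in\mathbb R^5\mid(x_1,x_2,x_4)\in\mathcal K,\ (x_2,x_3,x_5)\in\mathcal K\}, \tag{5.14}$$

which has the Slater point $(2,1,0,2,1)$. Relations (4.3) hold with $s_1=\varepsilon^3$, $s_2=\varepsilon^2$, $\lambda_1=1$, $\lambda_2=2\varepsilon^3$ and

$$x=(\varepsilon^{12},\varepsilon^9,\varepsilon^7,\varepsilon^6,\varepsilon^5),\qquad y=(1,0,-4\varepsilon^5,\varepsilon^6,2\varepsilon^7).$$

Here $x-y=\bar z+\varepsilon^5d+O(\varepsilon^7)$, where $\bar z=(-1,0,0,0,0)$ and $d=(0,0,4,0,1)$. Hence $\Pi(\bar z)=0$. By nonexpansiveness, the fourth coordinate of $\Pi(\bar z+\tau d)$ equals $\tau^{6/5}+O(\tau^{7/5})$ as $\tau\downarrow0$. This contradicts (2.3) for every $\rho>1/5$.

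For $\nu=1$ replace $x_5$ in (5.14) by the constant $1$, obtaining a set in $\mathbb R^4$. Relations (4.3) hold with $s_1=\varepsilon^2$, $s_2=\varepsilon^3$, $\lambda_1=1$, $\lambda_2=2\varepsilon^2$ and

$$x=(\varepsilon^8,\varepsilon^6,\varepsilon^3,\varepsilon^4),\qquad y=(1,0,-4\varepsilon^5,\varepsilon^4).$$

Now $x-y=\bar z+\varepsilon^3d+O(\varepsilon^5)$, where $\bar z=(-1,0,0,0)$ and $d=(0,0,1,0)$. Again $\Pi(\bar z)=0$, and the fourth coordinate of $\Pi(\bar z+\tau d)$ equals $\tau^{4/3}+O(\tau^{5/3})$. This contradicts (2.3) for every $\rho>1/3$. $\square$

**Remark 5.4** (linear images of cones) Strong semismoothness of projections onto linear images of symmetric cones is studied in [15]. The polar of (5.14) is a closed linear image of a product of two three-dimensional second-order cones, and its projection is $I-\Pi_\Omega$. Thus a result of that kind requires some restriction on the linear mapping.

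**Remark 5.5** (tilt-stable circular cone programs) For a symmetric positive definite matrix $H$, the minimizer of $\frac12\langle x,Hx\rangle-\langle w,x\rangle$ over (1.2) is

$$H^{-1/2}\,\Pi_{H^{1/2}\Omega}(H^{-1/2}w).$$

The set $H^{1/2}\Omega$ is described by the same number of constraints as $\Omega$. Hence the table in Section 1 also gives the best dimension-independent orders of semismoothness for the solution maps of strongly convex quadratic programs with affine circular cone constraints under tilt perturbations.
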